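# Robustness Takes Time: The Computational Price of ε-Contamination in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by systems that choose among many actions using unreliable feedback, we study linear contextual bandits in which each reward is replaced, with probability $\varepsilon$, by an arbitrary unbounded value. Every learner then loses a fixed amount per round, of the order of the bias $\rho$ of robustly estimating a single mean. The best known polynomial-time algorithm loses $\rho\sqrt K$ per round with $K$ actions. We determine how far this factor can be reduced. For every odd $m\ge3$ we give a simple algorithm with regret $O(\rho K^{1/m})\,T$ plus a term of order $\sqrt T$. Its running time and the horizon it needs are polynomial for each fixed $m$, and the contexts may be chosen adaptively. We then show that no polynomial-time learner achieves $\rho K^{o(1)}$, assuming the standard hardness of learning sparse parities with noise. For statistical query learners we obtain the trade-off without assumptions: in dimension $d$, the factor $K^{1/m}$ has complexity $d^{\Theta(m)}$. The algorithm and the parity lower bound also apply to misspecified linear bandits and to regression under covariate shift.

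## 1 INTRODUCTION

We begin with the contaminated linear contextual bandit problem. In each round a learner sees a feature vector for each of $K$ actions and selects one. The mean reward is linear in the features, but with probability $\varepsilon$ an adversary replaces the reward by any value it likes. The learner is judged on the true rewards. Section 2 gives the details.

Our motivation is feedback from people, such as ratings of recommended items. Some fraction of it is careless or fraudulent, and this fraction does not shrink as data accumulate. Even one mean can therefore be estimated only up to a bias $\rho$, which is of order $\sigma\varepsilon$ for Gaussian noise of variance $\sigma^2$. Regret must grow linearly, and the quantity that matters is its slope.

Chen, Koehler, Moitra and Yau (2021) gave a polynomial-time algorithm whose slope does not depend on the range of the rewards. For sub-Gaussian noise it is $O(\sigma\varepsilon\sqrt{K\log(1/\varepsilon)})$. This exceeds the bias by a factor $\sqrt K$, which is large in exactly the applications where features are most useful. To our knowledge no efficient algorithm has improved this factor in high dimensions, and no lower bound has explained it.

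We settle the dependence on $K$: **polynomial time suffices for every positive power of $K$ and, under a standard assumption, for nothing smaller.**

- For every odd $m\ge3$, slope $O(\rho K^{1/m})$ is attained in polynomial time, with exponent $O(m)$ (Theorem 2).
- If sparse parities with noise are hard to learn, slope $\rho K^{1/m}$ requires time $d^{\Omega(\sqrt m)}$ for every algorithm (Theorem 3).
- For statistical query learners the complexity is $d^{\Theta(m)}$ (Theorem 4).

The same questions arise in several other settings.

**Misspecified models:** If rewards are uncontaminated but only $\zeta$-close to linear, the efficient algorithm of Foster and Rakhlin (2020) has slope $O(\zeta\sqrt K)$. We obtain $O(\zeta K^{1/m})$ and conditionally rule out $\zeta K^{o(1)}$.

**Covariate shift:** If the test density is at most $K$ times the training density, least squares can amplify misspecification by $\sqrt K$. Our results give $K^{1/m}$ efficiently, with the same barrier.

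**Online regression:** For Gaussian noise our forecaster has clean squared error $O(\sigma^2\varepsilon^2)$ per round. This matches the lower bound of Chen et al. and removes the factor $\log(1/\varepsilon)$ from their upper bound.

## 2 PROBLEM SETTING

This section fixes notation, defines the game, and explains how performance is measured.

**Notation** We write $[K]=\{1,\dots,K\}$ with $K\ge2$, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The clipping function is $\psi(u)=\max\{-1,\min\{1,u\}\}$. The letter $C$ denotes an absolute constant. Running time counts arithmetic operations and random draws, and includes reading the contexts.

### 2.1 ε-CONTAMINATED LINEAR CONTEXTUAL BANDITS

The game has a contamination rate $\varepsilon\le0.499$ and a misspecification level $\zeta\ge0$. The case $\zeta=0$ is the exactly linear model.

> **Algorithm 1: Contaminated Linear Contextual Bandits**
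>
> **fix:** an unknown $w\in\mathbb R^d$ with $\|w\|\le R$.
>
> **for** $t=1,\dots,T$:
> 1. The environment, knowing the past, chooses features with $\|x_{t,a}\|\le1$ and means with $|\mu_{t,a}-\langle w,x_{t,a}\rangle|\le\zeta$, for $a\in[K]$.
> 2. The learner sees the features and picks $A_t$. The true reward is $\mu_{t,A_t}+\xi_t$.
> 3. An independent coin lands heads with probability $\varepsilon$. On tails, $y_t$ is the true reward. On heads, an adversary who has seen everything so far chooses $y_t\in\mathbb R$.
> 4. The learner observes $y_t$ only.

Let $\mathbb E_t$ denote expectation given everything up to and including $A_t$. We assume $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2\le\sigma^2$. The learner knows $R,\varepsilon,\zeta$ and a clipping level $\tau>0$ such that
$$\tau\ge50\sigma,\qquad |\mathbb E_t\,\psi(\xi_t/\tau)|\le\varepsilon. \tag{2.1}$$
We define the *bias*, assumed positive, and the *dynamic range* by
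$$\rho=\varepsilon\tau+\zeta,\qquad \Lambda=\max\{R,\tau,\rho\}/\rho .$$
Appendix B verifies the following choices of $\tau$.

| Noise | $\tau$ | Order of $\rho$ when $\zeta=0$ |
|---|---|---|
| Symmetric, e.g. Gaussian | $50\sigma$ | $\sigma\varepsilon$ |
| $\sigma$-sub-Gaussian | $50\sigma\sqrt{\log(e/\varepsilon)}$ | $\sigma\varepsilon\sqrt{\log(1/\varepsilon)}$ |
| $q$-th absolute moment at most $\sigma^q$, $q\ge2$ | $50\sigma\varepsilon^{-1/q}$ | $\sigma\varepsilon^{1-1/q}$ |

### 2.2 NOTION OF REGRET

Observed rewards can be arbitrarily large, so they say little about the quality of the actions. Like Kapoor et al. (2019) and Chen et al. (2021), we measure regret on the uncontaminated means:
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,A_t}\Big).$$
In each row of the table, regret $\Omega(\rho T)$ is unavoidable when $R\ge\rho$ (Appendix B). We call $\mathrm{Reg}_T/(\rho T)$ the *amplification*. A learner attains an amplification *in polynomial time* if both the horizon it needs and its total running time are polynomial in $d$, $K$ and $\Lambda$.

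## 3 RELATED WORK

We first compare with earlier guarantees under contamination and misspecification. We then describe the forecasting and hardness techniques on which we build.

### 3.1 CONTAMINATION ROBUST BANDITS

One line of work charges the adversary for the total magnitude of its changes (Lykouris et al., 2018). Recent results for linear rewards include Tani and Futami (2026) and Di and Gu (2026). Bounds in terms of total magnitude give no control when individual changes are unbounded.

Kapoor et al. (2019) and Altschuler et al. (2019) study contamination of a random fraction of the rewards. The closest work is Chen et al. (2021), whose contamination model we use. They control the clean squared error by spectral reweighting and then apply the reduction of Foster and Rakhlin (2020). The factor $\sqrt K$ enters when squared error is converted to regret.

### 3.2 MISSPECIFICATION

Efficient algorithms amplify misspecification by $\sqrt K$ (Foster and Rakhlin, 2020) or by about $\sqrt d$ (Lattimore et al., 2020). The lower bound of Lattimore et al. is statistical and concerns horizons shorter than the number of actions. For bounded rewards and longer horizons, EXP4 (Auer et al., 2002) over a net of parameters has constant amplification, but takes time exponential in $d$.

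Amortila et al. (2024) remove the amplification under covariate shift using a min-max problem over pairs of hypotheses. Our lower bound shows that, conditionally, no efficient procedure matches their guarantee even for linear classes.

### 3.3 DEFENSIVE FORECASTING

Our forecaster uses the kernel method of Vovk, Takemura and Shafer (2005), with the clipped residual of Huber (1964) in place of the ordinary residual. Perdomo and Recht (2025) survey the method, including its use for quantiles. Polynomial tests appear in low-degree multicalibration (Gopalan et al., 2022), and Kim et al. (2022) connect multicalibration with covariate shift. Our observation is that one such test bounds a high moment of the *clean* error under unbounded contamination. Our exploration rule is a version of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).

### 3.4 COMPUTATIONAL BARRIERS

Sparse parity with noise is a standard source of hardness in learning (Feldman et al., 2009; Valiant, 2015). Rejection sampling and monomial features were used by Diakonikolas et al. (2022) to prove hardness for halfspaces with Massart noise. Our statistical query bound uses the correlation method of Feldman et al. (2017), with the hidden-direction and moment-correction constructions of Diakonikolas, Kane and Stewart (2017, 2018). Diakonikolas et al. (2026) prove related barriers for parameter estimation with contaminated responses. These works do not address the number of actions in a bandit problem.

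## 4 MAIN RESULTS

A squared error of $\rho^2$ is compatible with an error of $\rho\sqrt K$ on one action in $K$, and that action may be the best one. We therefore control a higher moment of the error. We present the forecaster first and the bandit algorithm second. Throughout this section, $m\ge3$ is odd.

### 4.1 CONTAMINATION ROBUST FORECASTING

For $\|x\|\le1$ and $z\in[-R,R]$, let $v(x,z)=(x,z/R)/\sqrt2$. This vector has norm at most one. Write $x_t=x_{t,A_t}$.

> **Algorithm 2: Degree-$m$ Robust Forecaster**
>
> **input:** $m$, $R$, $\tau$. In round $t$ let
> $$G_t(x,z)=\sum_{s<t}g_s\,\langle v_s,v(x,z)\rangle^m .$$
>
> **forecast $z_t(x)$:**
> 1. If $G_t(x,R)\ge0$, return $R$.
> 2. Otherwise, if $G_t(x,-R)\le0$, return $-R$.
> 3. Otherwise, find by bisection and return a $z\in(-R,R)$ with $|G_t(x,z)|\le1/2$.
>
> **update with $(x_t,y_t)$:** Set $z_t=z_t(x_t)$ and $v_t=v(x_t,z_t)$. Set $g_t=-1$ if $z_t=R$, set $g_t=1$ if $z_t=-R$, and otherwise set $g_t=\psi((y_t-z_t)/\tau)$.

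**Theorem 1 (Clean moments).** *However the actions are chosen, with probability at least $1-\delta$,*
$$\sum_{t=1}^T|\langle w,x_t\rangle-z_t|^m\le(300\rho)^m\Big(T+\Lambda^{m+1}\sqrt{T\log(2/\delta)}\Big).$$
*The bound also holds in expectation without the logarithm.*

*Proof sketch.* Let $\Delta_t=\langle w,x_t\rangle-z_t$. The choice of $z_t$ keeps the scores $g_t$ nearly uncorrelated with every homogeneous polynomial of degree $m$ in $v_t$. One such polynomial is $\Delta_t^m$. But whenever $|\Delta_t|\ge25\rho$, the mean of $g_t$ has the sign of $\Delta_t$, whatever the adversary does. Large errors would therefore create a correlation. Complete proofs of all results are in Appendix A.

The forecast is a root of a polynomial and is not linear in $x$. In particular, it is not subject to the lower bound of Chen et al. for convex M-estimators.

### 4.2 CONTAMINATION ROBUST EXPLORATION

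> **Algorithm 3: Degree-$m$ Robust Bandit**
>
> **input:** $m$, $R$, $\tau$, $\rho$. Set $\lambda=300\rho K^{1/m}$.
>
> **for** $t=1,\dots,T$:
> 1. Compute $z_{t,a}=z_t(x_{t,a})$ for every $a$. Let $\hat a$ maximize it, and set $\Gamma_a=z_{t,\hat a}-z_{t,a}$.
> 2. Set $p_a=\lambda/(K\max\{\lambda,\Gamma_a\})$ for $a\ne\hat a$. Give the remaining probability to $\hat a$.
> 3. Play $A_t\sim p$ and update Algorithm 2 with $(x_{t,A_t},y_t)$.

**Theorem 2 (Regret).** *With probability at least $1-\delta$, Algorithm 3 satisfies*
$$\mathrm{Reg}_T\le C\rho K^{1/m}\Big(T+\Lambda^{m+1}\sqrt{T\log(2/\delta)}\Big).$$
*The bound also holds in expectation without the logarithm. The total running time is $O(KT^2(d+m\log(mT)))$.*

The expected amplification is thus $O(K^{1/m})$ once $T\ge\Lambda^{2m+2}$. Already $m=3$ improves on $\sqrt K$. The algorithm uses only inner products, so it also applies to kernel features.

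**Corollary 1 (Every horizon).** *With a suitably enlarged input $\rho$, Algorithm 3 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le CK^{1/m}\Big(\rho T+(R+\tau)\,T^{1-1/(2m+2)}\Big).$$

**Corollary 2 (Covariate shift).** *Run Algorithm 2 on $T\ge\Lambda^{2m+2}$ examples with $x_t$ drawn independently from $P$ and with means $\mu(x_t)$. Let $\hat f(x)=\frac1T\sum_tz_t(x)$. Then*
$$\mathbb E\sup_{Q:\ dQ/dP\le K}\|\hat f-\mu\|_{L_2(Q)}\le C\rho K^{1/m}.$$

**Remark** Taking $m$ of order $\log K$ gives constant amplification at horizon $\Lambda^{O(\log K)}$. The next section shows that a superpolynomial cost is necessary for this.

## 5 LOWER BOUNDS

Our hard instances have independent, identically distributed features and $R=\sigma d$. We hold $K,m,\varepsilon,\zeta,\sigma$ fixed and let $d$ grow. Then $\Lambda=O(d)$, and Theorem 2 reaches amplification $O(K^{1/m})$ in time $d^{O(m)}$.

A *noisy parity example* for $S\subseteq[n]$ is a pair $(X,Y)$. Here $X$ is uniform on $\{\pm1\}^n$, and $Y$ is $\prod_{i\in S}X_i$, flipped independently with probability $\nu$.

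**Assumption 1 (Sparse parity with noise).** For every $\nu\in(0,1/2)$ there is $c_\nu>0$ such that the following holds for all sufficiently large $k$. No randomized algorithm running in time $O(n^{c_\nu k})$ recovers every $k$-element set $S$ from its examples with probability $2/3$.

The best known algorithms take time $n^{\Omega(k)}$ (see Valiant, 2015).

**Theorem 3 (All algorithms).** *Suppose Assumption 1 holds, and fix $\varepsilon\in[0,0.499]$. There is $c>0$ such that, for every $m\ge3$ and all sufficiently large $K$, no learner has both total running time $O(d^{c\sqrt m})$ and*
$$\mathbb E\,\mathrm{Reg}_T\le\rho K^{1/m}\,T$$
*on all instances of the following kind, even if it chooses its own horizon $T=T(d)$.*

*(a) If $\varepsilon>0$: Gaussian noise, $\zeta=0$ and $\rho=50\sigma\varepsilon$.*

*(b) If $\varepsilon=0$: rewards in $\{\pm1\}$, $\sigma=1$, and any fixed $\rho=\zeta\in(0,K^{-1/m}/5]$.*

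*In particular, amplification $K^{o(1)}$ is not attainable in polynomial time.*

*Proof sketch.* We turn parity examples into actions that are valuable exactly when $k$ hidden bits all equal one. This happens for about one action in $K$, where $\log K$ is of order $k$. The conjunction of the hidden bits is within $K^{-1/m}$ of a polynomial of degree $O(k/\sqrt m)$. It is therefore nearly linear in $d=n^{O(k/\sqrt m)}$ monomial features, and contamination can conceal the approximation error. Finding the valuable actions solves the parity problem, which takes time $n^{\Omega(k)}=d^{\Omega(\sqrt m)}$.

A *statistical query learner* has oracle access to the law of one round $(x_a,y_a)_{a\in[K]}$, with all $K$ contaminated rewards included. It asks for expectations of $[-1,1]$-valued functions, receives them up to an additive tolerance, and outputs a policy.

**Theorem 4 (Statistical queries).** *Fix an odd $m\ge3$, $\varepsilon\in(0,0.499]$ and a sufficiently large $K$. Let the noise be Gaussian, $\zeta=0$, and $d$ be sufficiently large.*

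*Every learner making at most $\exp(d^{1/3})$ queries of tolerance $d^{-m/8}$ has, for some instance and valid oracle, regret per round at least $c_m\,\rho\,(\varepsilon K)^{1/m}$ with probability $0.99$. Here $c_m>0$ depends only on $m$.*

*Conversely, $d^{O(m)}$ queries of tolerance $d^{-O(m)}$ suffice for regret per round $C\rho K^{1/m}$.*

## 6 DISCUSSION

We have shown that the factor $\sqrt K$ in contaminated linear contextual bandits is one point on a trade-off between regret and computation. Any positive power of $K$ can be reached in polynomial time using only clipping, a polynomial kernel and bisection. Under Assumption 1, the exponent of the running time must diverge as that power tends to zero. The same conclusions hold for misspecification without contamination.

**Limitations** Our results are theoretical and the constants are not optimized. The horizon $\Lambda^{2m+2}$ is long when $\varepsilon$ is small, and earlier algorithms may have better guarantees at short horizons. The learner needs upper bounds on $R$, $\varepsilon$, $\zeta$ and the noise level. Theorem 3 is conditional, and Theorem 4 concerns a restricted class of learners.

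Two questions remain.

**The exponent for general algorithms** Theorem 3 gives a time exponent of $\Omega(\sqrt m)$, while Theorem 2 gives $O(m)$. Theorem 4 suggests that the latter is correct.

**Unknown contamination** For symmetric noise, Algorithm 2 does not use $\varepsilon$. Only the exploration parameter does, and it would be useful to tune it from data.

## Appendix A Proofs

### A.1 Theorem 1

Let $\Delta_t=\langle w,x_t\rangle-z_t$ and $\gamma=\min\{\rho/\tau,10^{-3}\}$. Note that $|\Delta_t|\le2R$, $R\le\rho\Lambda$ and $1/\gamma\le1000\Lambda$.

**Lemma 1.** *On every run of Algorithm 2,*
$$\sum_{t=1}^Tg_t\Delta_t^m\le(2R)^m\sqrt{2T}. \tag{A.1}$$
*Moreover, in every round,*
$$\mathbb E_t[g_t\Delta_t^m]\ge\gamma\big(|\Delta_t|^m-1001(25\rho)^m\big). \tag{A.2}$$

*Proof.* Let $M_t=\sum_{s\le t}g_sv_s^{\otimes m}$, so that $G_t(x_t,z_t)=\langle M_{t-1},v_t^{\otimes m}\rangle$. In each of the three cases of the forecast we have $g_tG_t(x_t,z_t)\le1/2$. Hence
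$$\|M_t\|^2=\|M_{t-1}\|^2+2g_tG_t(x_t,z_t)+g_t^2\|v_t\|^{2m}\le\|M_{t-1}\|^2+2 .$$
The vector $\theta=\sqrt2\,(w,-R)$ satisfies $\|\theta\|\le2R$ and $\langle\theta,v_t\rangle=\Delta_t$. The left side of (A.1) therefore equals $\langle\theta^{\otimes m},M_T\rangle$, and Cauchy–Schwarz gives (A.1).

For (A.2), we claim that whenever $\Delta_t\neq0$,
$$\operatorname{sign}(\Delta_t)\,\mathbb E_tg_t\ge\begin{cases}\gamma&\text{if }|\Delta_t|\ge25\rho,\\-1000\gamma&\text{always.}\end{cases} \tag{A.3}$$
Since $m$ is odd, multiplying (A.3) by $|\Delta_t|^m$ gives (A.2).

If $z_t=\pm R$, then $g_t=\operatorname{sign}(\Delta_t)$ because $|\langle w,x_t\rangle|\le R$, and (A.3) holds. Otherwise, assume by symmetry that $\Delta_t>0$, and let $D(s)=\mathbb E_t\psi((s+\xi_t)/\tau)$. This function is nondecreasing and $1/\tau$-Lipschitz, and $D(0)\ge-\varepsilon$ by (2.1). A contaminated score is at least $-1$, so
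$$\mathbb E_tg_t\ge(1-\varepsilon)D(\Delta_t-\zeta)-\varepsilon .$$
Put $r=\rho/\tau=\varepsilon+\zeta/\tau$.

*Case $r\le1/12$.* By Chebyshev's inequality, $|\xi_t|\le\tau/2$ with probability at least $3/4$. On that event,
$$\psi((\Delta_t+\xi_t)/\tau)-\psi(\xi_t/\tau)\ge\min\{\Delta_t/\tau,1/2\},$$
and the difference is always nonnegative. Hence $D(\Delta_t-\zeta)\ge\frac34\min\{\Delta_t/\tau,\frac12\}-r$, and
$$\mathbb E_tg_t\ge\tfrac12\min\{\Delta_t/\tau,\tfrac12\}-2r .$$
This is always at least $-2r\ge-1000\gamma$. If $\Delta_t\ge25\rho$, the minimum is at least $6r$, so the bound is at least $r\ge\gamma$.

*Case $r>1/12$.* Now $\gamma=10^{-3}$, so the second line of (A.3) is trivial. If $\Delta_t\ge25\rho$, then $\Delta_t-\zeta\ge24\rho\ge2\tau$. Chebyshev's inequality gives $D(\Delta_t-\zeta)\ge1-2/2500$. Thus $\mathbb E_tg_t\ge1-2\varepsilon-0.0008\ge\gamma$. ∎

*Proof of Theorem 1.* Sum (A.2) over $t$ and apply (A.1):
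$$\sum_t|\Delta_t|^m\le1001(25\rho)^mT+\frac{(2R)^m\sqrt{2T}}\gamma+\frac1\gamma\sum_t(\mathbb E_tg_t-g_t)\Delta_t^m .$$
The last sum has mean zero. By the Azuma–Hoeffding inequality it is at most $(2R)^m\sqrt{2T\log(1/\delta)}$ with probability $1-\delta$. Finally, $(2R)^m/\gamma\le1000(2\rho)^m\Lambda^{m+1}$, and for $m\ge3$ we have $1001\le12^m$ and $4000\le150^m$. These estimates give both bounds. ∎

### A.2 Theorem 2

**Lemma 2.** *Let $p$ be the distribution that Algorithm 3 forms from forecasts $z_a$. For any reals $f_a$, with $e_a=|f_a-z_a|$,*
$$\sum_ap_a\big(\max_{a'}f_{a'}-f_a\big)\le3\lambda+(K+1)\lambda^{1-m}\sum_ap_ae_a^m .$$

*Proof.* Let $*$ be an action maximizing $f$. Then
$$f_*-f_a\le(e_*-\Gamma_*)+\Gamma_a+e_a .$$
We have $\sum_ap_a\Gamma_a\le\lambda$ and $e_a\le\lambda+\lambda^{1-m}e_a^m$.

If $e_*\le\max\{\lambda,\Gamma_*\}$, then $e_*-\Gamma_*\le\lambda$. Otherwise $p_*\ge\lambda/(Ke_*)$. This also holds when $*=\hat a$, because $p_{\hat a}\ge1/K$. Since $e_*>\lambda$ in this case,
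$$e_*\le Kp_*e_*^2/\lambda\le K\lambda^{1-m}p_*e_*^m .$$
Adding the three bounds proves the lemma. ∎

*Proof of Theorem 2.* Define
$$r_t=\max_a\langle w,x_{t,a}\rangle-\langle w,x_t\rangle,\qquad\beta=\frac{K+1}{\gamma\lambda^{m-1}},\qquad Z_t=r_t-\beta g_t\Delta_t^m .$$
Condition on everything that precedes the draw of $A_t$. By Lemma 2 and (A.2), the conditional mean of $Z_t$ is at most
$$3\lambda+1001(K+1)(25\rho)^m\lambda^{1-m}\le4\lambda .$$
Here we used $\lambda^m=12^mK(25\rho)^m$ and $1728K\ge1001(K+1)$.

Let $W=\rho K^{1/m}\Lambda^{m+1}$. Then $0\le r_t\le2R\le2W$, and
$$\beta(2R)^m=\frac{K+1}K\cdot\frac\lambda\gamma\Big(\frac R{150\rho}\Big)^m\le\frac{1.5\cdot300\cdot1000}{150^3}\,W\le W .$$
So $Z_t\in[-W,3W]$. By Azuma–Hoeffding and (A.1), with probability $1-\delta$,
$$\sum_tr_t\le4\lambda T+W\sqrt{8T\log(1/\delta)}+W\sqrt{2T}.$$
In expectation the middle term is absent. Both regret bounds follow from $\mathrm{Reg}_T\le\sum_tr_t+2\zeta T$.

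For the running time, $G_t(x,\cdot)$ is $mt/(2R)$-Lipschitz, so $O(\log(mt))$ bisection steps suffice. The inner products $\langle x_s,x\rangle$ cost $O(td)$ per action, and each step then costs $O(tm)$. ∎

### A.3 Corollaries 1 and 2

*Proof of Corollary 1.* The parameter $\zeta$ is only an upper bound, so we may increase it until the bias equals
$$\max\big\{\rho,\ \max\{R,\tau\}\,T^{-1/(2m+2)}\big\}.$$
The new dynamic range satisfies $\Lambda^{m+1}\le\sqrt T$. Apply Theorem 2. ∎

*Proof of Corollary 2.* Let $f(x)=\langle w,x\rangle$. The function $z_t(\cdot)$ is independent of $x_t$, so convexity and Theorem 1 give $\mathbb E\|\hat f-f\|_{L_m(P)}^m\le2(300\rho)^m$. For every admissible $Q$,
$$\|\hat f-\mu\|_{L_2(Q)}\le\zeta+\|\hat f-f\|_{L_m(Q)}\le\zeta+K^{1/m}\|\hat f-f\|_{L_m(P)} .$$
Take the supremum and apply Jensen's inequality. ∎

### A.4 Theorem 3

Both lower bounds for contamination use the following construction. Let $\alpha=\sigma\varepsilon/2$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Let $\Xi$ be a random variable with density
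$$\frac{\max_{|s|\le\alpha}\varphi_\sigma(y-s)}{1+\varepsilon/\sqrt{2\pi}} .$$
The denominator is the integral of the numerator.

**Lemma 3.** *Let $h\ge4\alpha$, and let $(x,b)$ be a random pair with $\|x\|\le1$ and $b\in\{0,1\}$. Suppose a set $U$ and a vector $w$ with $\|w\|\le R$ satisfy:*

1. *$|\langle w,x\rangle-h\mathbf 1_U(x)|\le\alpha$ almost surely;*
2. *$\mathbb P(b\ne\mathbf 1_U(x)\mid x)\le\varepsilon/2$ almost surely;*
3. *$\mathbb P(x\in U)\ge3/K$.*

*In every round give each action an independent copy of $(x,b)$, and report the reward $hb+\Xi$ with a fresh $\Xi$. This is an instance of Algorithm 1 with $N(0,\sigma^2)$ noise and $\zeta=0$. If the chosen action has $b=1$ with probability $\pi$ in some round, the expected regret of that round is at least $\frac h2(0.95-\frac43\pi)$.*

*Proof.* By conditions 1 and 2, the density of the reported reward given $x$ is at least
$$\frac{1-\varepsilon/2}{1+\varepsilon/2}\,\varphi_\sigma(y-\langle w,x\rangle)\ge(1-\varepsilon)\,\varphi_\sigma(y-\langle w,x\rangle).$$
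The remainder has mass $\varepsilon$. On heads, the adversary samples from its normalization.

Some action lies in $U$ with probability at least $1-e^{-3}>0.95$. Choosing outside $U$ then costs at least $h-2\alpha\ge h/2$. Given the features, the learner's choice is independent of the current values of $b$. By condition 2, it therefore lies in $U$ with probability at most $\frac43\pi$. ∎

We also use the following special case of the bounds of Paturi (1992) and de Wolf (2008) for symmetric Boolean functions.

**Fact.** *There is an absolute constant $C_0\ge1$ such that, for all integers $0\le i<\ell\le k$ with $\ell\ge2$, some polynomial of degree at most $C_0\sqrt{k\ell}$ is within $2^{-\ell}$ of $\mathbf 1\{u\text{ has exactly }i\text{ zeros}\}$ at every $u\in\{0,1\}^k$.*

*Proof of Theorem 3.* Suppose such a learner exists.

**Parameters.** In case (a) set $\nu=\varepsilon^2/16$ and $k=\lfloor\log_4(\varepsilon K/24)\rfloor$. In case (b) set $\nu=1/4$ and $k=\lfloor\log_4(K/3)\rfloor$. In both cases let
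$$\ell=\lceil\log_2(2000K^{1/m})\rceil,\qquad j=\lfloor C_0\sqrt{k\ell}\rfloor .$$
For large $K$ we have $\ell\le3k/m\le k$, and so $1\le j\le C_0k\sqrt{3/m}$.

**Features.** Given a parity example $(X,Y)$, form $u\in\{0,1\}^n$ coordinate by coordinate. Set $u_i=0$ if $X_i=-1$, and let $u_i$ be a fresh fair bit if $X_i=1$. Then
$$\mathbb P(u_i=1)=\tfrac14,\qquad\mathbb E[X_i\mid u_i=1]=1,\qquad\mathbb E[X_i\mid u_i=0]=-\tfrac13 .$$
If $N(u)$ is the number of zeros of $u$ in $S$, independence gives
$$\mathbb E[Y\mid u]=(1-2\nu)(-1/3)^{N(u)} . \tag{A.4}$$

Let $x$ list all $d\le(n+1)^j$ multilinear monomials in $u$ of degree at most $j$, divided by $\sqrt d$. Then $\|x\|\le1$, and $x$ determines $u$. Any fixed polynomial of degree at most $j$ in the $k$ bits $u_S$ equals $\langle w,x\rangle$ for some $w$ with $\|w\|=O(\sqrt d)$. This is at most $R=\sigma d$ for large $n$.

We now build a test between parity examples and *null* examples, in which $Y$ is a uniform sign independent of $X$. The test does not need to know $S$.

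**Case (a).** Keep an example with probability $\kappa=\varepsilon/4$ if $Y=1$, and always if $Y=-1$. For kept examples set $b=\mathbf 1\{Y=1\}$. We check the conditions of Lemma 3 for parity examples, with $U=\{N=0\}$ and $h=2^\ell\alpha$.

- Condition 1 holds when $\langle w,x\rangle$ is $h$ times the polynomial given by the Fact for $i=0$.
- Outside $U$, (A.4) shows that the odds of $Y=1$ are at most $2$. The odds of $b=1$ are thus at most $2\kappa=\varepsilon/2$. On $U$, the odds of $b=0$ are $\nu/(\kappa(1-\nu))\le\varepsilon/2$. This gives condition 2.
- A kept example lies in $U$ with probability at least $4^{-k}(1-\nu)\kappa\ge\varepsilon4^{-k}/8\ge3/K$. This gives condition 3.

Run the learner on the resulting instance, and output the value of $b$ for the action chosen in a uniformly random round. For parity examples, the average regret is at most
$$\rho K^{1/m}=100\alpha K^{1/m}\le h/20 .$$
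By Lemma 3, the output has mean at least $0.6$. For null examples $b$ is independent of $x$, so the output has mean $\kappa/(1+\kappa)\le1/8$.

**Case (b).** Let $\vartheta=5\zeta K^{1/m}\le1$. Give each action a fresh example. Its reward is $Y$ times an independent sign of mean $\vartheta$. By (A.4), for parity examples the mean reward is $\frac\vartheta2(-1/3)^N$.

Let $P_i$ be the polynomials of the Fact. Then $\frac\vartheta2\sum_{i<\ell}(-1/3)^iP_i(u_S)$ approximates the mean reward within
$$\tfrac\vartheta2\big(\tfrac32\,2^{-\ell}+3^{-\ell}\big)\le\zeta .$$
The noise is centered and bounded by $2$, so (2.1) holds with $\tau=50$. The instance is therefore valid.

Some action has $N=0$ with probability at least $0.95$, and every mean is at least $-\vartheta/6$. The best mean thus has expectation at least $0.46\vartheta$. The average regret is at most $\zeta K^{1/m}=\vartheta/5$. Output the reward of a uniformly random round. Its mean is at least $\vartheta/4$ for parity examples and is zero for null examples.

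**Recovering $S$.** We stop the learner at its time bound and complete the run with arbitrary actions, which can only matter on null examples. Each test then takes expected time $O(d^{c\sqrt m})$. Its two means differ by a constant, so $O(\log n)$ repetitions reduce the error probability to $1/(10n)$.

For each $i\in[n]$, replace $X_i$ by a fresh sign in every example. The result is null if $i\in S$, and has an unchanged distribution otherwise. Applying the test to each $i$ recovers $S$ with probability $0.9$ in expected time $O(n^{jc\sqrt m+2})$.

Choose $c=c_\nu/(2\sqrt3\,C_0)$. For large $K$ the exponent is at most $c_\nu k/2+2\le c_\nu k$. Stopping at ten times the expected time leaves success probability at least $0.8$, which contradicts Assumption 1. ∎

**Covariate shift.** The same barrier, with a smaller $c$, applies to any estimator that satisfies Corollary 2 with right side $\rho K^{1/m}/4$. To see this, train it on the first $T_0$ rounds of the instances above by always playing action 1, and play greedily afterwards. The features of the greedy action and of the best action each have density at most $K$ relative to the training law. Each later round therefore has expected regret at most $\rho K^{1/m}/2$. The means are bounded independently of $d$, so a horizon $T=O(T_0)$ gives average regret at most $\rho K^{1/m}$.

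### A.5 Theorem 4

*Proof of the lower bound.* Let $\varphi$ be the standard normal density.

**Two densities.** For any reals $s_0,\dots,s_m$ there is a polynomial $q$ of degree at most $m$ with $\int_{-1}^1q(t)t^i\,dt=s_i$ for all $i$. It satisfies $\sup_{[-1,1]}|q|\le C_m\max_i|s_i|$. Both facts follow because the Gram matrix of the monomials is invertible.

Choose $L=L(m)\ge1$ so large that the polynomial $q_0$ restoring moments $0,\dots,m$ of the Gaussian tails outside $[-L,L]$ satisfies $|q_0|\le\varphi(1)/2$. Define
$$F_0=\varphi\mathbf 1_{[-L,L]}+q_0\mathbf 1_{[-1,1]} .$$
Next set
$$\omega=\frac{16}{\varepsilon K},\qquad H+1=\Big(\frac{\varphi(1)}{2C_m\omega}\Big)^{1/m}.$$
For large $K$ we have $H\ge4L$. Let $q_1$ cancel moments $0,\dots,m$ of $\omega\mathbf 1_{[H,H+1]}$, so that $|q_1|\le\varphi(1)/2$. Define
$$F_1=F_0+\omega\mathbf 1_{[H,H+1]}+q_1\mathbf 1_{[-1,1]} .$$
Both are bounded, compactly supported probability densities whose first $m$ moments agree with those of $\varphi$. On $[-L,L]$ we have $F_1\le2F_0$.

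**The instances.** Fix a unit vector $u$, and let $b$ be Bernoulli with mean $\kappa=\varepsilon/4$. Given $b$, let $X\in\mathbb R^d$ have density $F_b$ along $u$ and be independently standard normal on $u^\perp$. Set
$$x=\frac X{2\sqrt d},\qquad w=\frac{2\alpha\sqrt d}L\,u,\qquad U=\{\langle u,X\rangle\ge H\},\qquad h=\frac{\alpha H}L .$$
Then $\|w\|\le R$ and $h\ge4\alpha$, and condition 1 of Lemma 3 holds. On $U$ we have $b=1$ surely. Outside $U$ we have $\mathbb P(b=1\mid x)\le2\kappa=\varepsilon/2$. Also $\mathbb P(U)=\kappa\omega=4/K$.

Now condition on $\|x\|\le1$. This preserves conditions 1 and 2 and changes the law by $e^{-\Omega(d)}$ in total variation. So Lemma 3 applies for large $d$.

**Correlations.** Let $P_u$ be the law of $K$ independent copies of $(X,b)$ before conditioning. Let $P_0$ be the corresponding law when $X$ is standard normal and independent of $b$.

In the orthonormal Hermite basis, write $F_b/\varphi=1+\sum_{i>m}a_{b,i}\mathrm{He}_i$. The quantity $\chi=\max_b\sum_ia_{b,i}^2$ is finite and independent of $d$. For standard normal $X$,
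$$\mathbb E\,\mathrm{He}_i(\langle u,X\rangle)\,\mathrm{He}_{i'}(\langle u',X\rangle)=\mathbf 1\{i=i'\}\langle u,u'\rangle^i .$$
Therefore $D_u=dP_u/dP_0-1$ satisfies
$$|\mathbb E_{P_0}D_uD_{u'}|\le\big(1+\chi|\langle u,u'\rangle|^{m+1}\big)^K-1\le\chi'|\langle u,u'\rangle|^{m+1},$$
where $\chi'=(1+\chi)^K-1$.

Two independent uniform unit vectors have $|\langle u,u'\rangle|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. By a union bound, there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/8}\rfloor$ unit vectors containing no such pair.

Let $\eta=d^{-m/8}$ be the tolerance. Suppose a $[-1,1]$-valued function has expectations under $P_u$ and $P_0$ that differ by more than $\eta/2$, for $J$ vectors $u\in\mathcal V$. Cauchy–Schwarz, applied to the signed sum of the corresponding $D_u$, gives
$$J^2\eta^2/4\le J\chi'+J^2\chi'd^{-(m+1)/4}.$$
Hence $J\le8\chi'd^{m/4}$ for large $d$.

**The oracle.** A query about features and rewards becomes a function of $(X_a,b_a)_{a\in[K]}$ after averaging over the copies of $\Xi$. We extend queries and policies arbitrarily outside the unit ball. The oracle answers with the expectation under $P_0$ whenever that answer is valid, and truthfully otherwise.

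Fix the learner's coins and consider its run on the answers from $P_0$. Append one further query, namely the probability that its output policy chooses an action with $b=1$. Under $P_0$ this equals $\kappa\le1/8$.

For all but $(e^{d^{1/3}}+1)\cdot8\chi'd^{m/4}=o(|\mathcal V|)$ vectors $u$, all these answers are within $\eta/2+e^{-\Omega(d)}\le\eta$ of the truth. For such $u$, the learner outputs the same policy, and that policy chooses $b=1$ with probability at most $1/4$. By Lemma 3 its regret per round is at least
$$0.3h\ge c_m\rho(\varepsilon K)^{1/m}.$$
Averaging over the coins and over $u$ gives one instance on which this happens with probability $0.99$. ∎

*Proof of the converse.* Run Algorithm 3 for $T=\lceil\Lambda^{2m+2}\rceil$ steps, storing the tensor $M_t$ of Lemma 1 explicitly. Replace each update $g_tv_t^{\otimes m}$ by its expectation under the current policy. Estimate the $(d+1)^m$ entries of this expectation with tolerance $T^{-1}(d+1)^{-m/2}$, so that the error has norm at most $1/T$.

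The exact expected update has norm at most one, and its inner product with $M_{t-1}$ is at most $1/2$. Since $\|M_{t-1}\|\le2T$, we obtain $\|M_t\|^2\le\|M_{t-1}\|^2+9$. Hence
$$\sum_t\mathbb E[g_t\Delta_t^m]\le(2R)^m(3\sqrt T+1).$$
Use this in place of (A.1) in the proof of Theorem 2. The uniform mixture of the $T$ policies then has regret per round at most $C\rho K^{1/m}$. Since $\Lambda=O(d)$, the number of queries and the inverse tolerance are $d^{O(m)}$. ∎

## Appendix B Relationship of $\rho$ and the Noise

We first verify the table in Section 2. For symmetric noise, the expectation in (2.1) is zero. For any centered noise, its absolute value is at most $\mathbb E(|\xi|/\tau-1)_+$. Under the moment condition this is at most $(\sigma/\tau)^q$. For sub-Gaussian noise it is at most $2(\sigma/\tau)^2e^{-\tau^2/(2\sigma^2)}$. Each is at most $\varepsilon$ for the listed $\tau$.

Standard examples show that regret $\Omega(\rho T)$ cannot be avoided. Take $d=1$, actions with features $+1$ and $-1$, and $w=\pm s$ with a random sign. If the adversary can produce the same observed law from the means $s$ and $-s$, the learner gains no information and has expected regret $sT$.

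For Gaussian noise, the law of $\Xi$ does this with $s=\sigma\varepsilon/2$. For the other two classes, use the law with mass $\varepsilon$ at each of $\pm H$ and the rest at zero. Deleting one outer atom and renormalizing leaves a law with mean $\pm\varepsilon H/(1-\varepsilon)$. Its centered version belongs to the class when $H$ is a small constant multiple of $\sigma\sqrt{\log(e/\varepsilon)}$ or of $\sigma\varepsilon^{-1/q}$, respectively.

Finally, let all features be zero. In each round give a uniformly random action mean $\zeta$ and the others mean $-\zeta$. Every learner then has expected regret at least $\zeta T$.
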